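# The Cost of Stopping Each Kernel Separately in Multi-Epoch SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-epoch SVRG for multiple kernel learning (MKL) stops the block of each kernel at its own random time within an epoch. We determine the cost of this rule up to logarithmic factors. For $F$ kernels with fixed coefficients, $L$-smooth convex components and epochs of $m$ steps, the largest safe learning step is $\tilde\Theta(\max\{1/F,\,m^{-1/3}\})/L$. Above it, the stopped blocks act as the pawls of a ratchet that converts gradient noise into error, and the expected objective can grow exponentially. With $n$ samples and condition number $\kappa\ge n$, the best tuning needs $\tilde\Theta(\min\{F^2,n^{2/3}\}\,\kappa\log(1/\varepsilon))$ gradients, against $O(\kappa\log(1/\varepsilon))$ when all blocks stop together. We also determine how much the same rule amplifies the noise of plain SGD.

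## 1 Introduction

The parameters of an MKL model split into one block per kernel. Alioscha-Perez, Oveneke, Jiang and Sahli [1] proposed to train them by stochastic variance reduced gradients (SVRG) [2, 3], with a separate random inner-loop length for every block. With one block, a random length is a harmless substitute for averaging. With several, a stopped block becomes a constraint on the others, placed wherever the noise happened to leave it. The analysis in [1] applies the single-block theorem to each kernel and does not account for this interaction.

We ask how much noise the stopped blocks can lock in, and what this does to SVRG. Write $h$ for the learning step and $\eta=hL$. We obtain three answers, each with upper and lower bounds that match up to logarithms.

- For SGD with noise variance $\sigma^2$, the locked-in error is $h\sigma^2\min\{F,\sqrt{\eta m}\}$ (Propositions 1 and 2).
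- For SVRG, the critical value of $\eta$ is $\max\{1/F,m^{-1/3}\}$ (Theorems 1 and 2).
- For $\kappa\ge n$, the tuned complexity exceeds that of ordinary SVRG by the factor $\min\{F^2,n^{2/3}\}$ (Theorem 3).

In the usual MKL regime $\kappa\propto n$, the cost with many kernels is therefore of order $n^{5/3}$.

Throughout, the kernel coefficients are held fixed, and we do not analyze their update. The lower bounds use equal coefficients and general smooth convex losses. Divergence is in expectation, which is the criterion of [1]. Our constants are large, so the results are asymptotic.

## 2 Related Works

When all blocks stop at one random time, a constant $\eta$ gives complexity $O((n+\kappa)\log(1/\varepsilon))$ [2, 3]. For equal coefficients, [1] asserts the same behavior under separate stopping. Theorem 2 shows that the contraction per epoch on which this assertion rests is false. Semi-stochastic coordinate descent [4] draws a fresh coordinate at every step, so no block stays stopped.

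Progressive freezing is also used for neural networks [5]. The closest theory we know concerns SGD with masked gradients [6, 7]. It controls the full gradient only if the live blocks carry a fixed share of it. It relies on the descent lemma, which charges $h^2L\sigma^2$ per step, or $h\sigma^2\cdot\eta m$ per epoch. The analogous argument for SVRG [8] uses $\eta\approx m^{-2/3}$. Without masks, convexity reduces the last-iterate noise to $h\sigma^2\log m$ [9]. We know of no earlier sharp bound between these two extremes (see Table 1).

| Stopping rule and analysis | SGD noise, in units of $h\sigma^2$ | Safe $\eta$ for SVRG | SVRG cost divided by $\log(1/\varepsilon)$, for $\kappa\ge n$ |
|---|---|---|---|
| Common time [3, 9] | $O(\log m)$ | constant | $O(\kappa)$ |
| Separate times, descent lemma as in [6, 8] | $O(\eta m)$ | $m^{-2/3}$ | not determined |
| Separate times, this work | $\tilde\Theta(\min\{F,\sqrt{\eta m}\})$ | $\tilde\Theta(\max\{1/F,m^{-1/3}\})$ | $\tilde\Theta(\min\{F^2,n^{2/3}\}\kappa)$ |

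Table 1: Worst-case effect of the stopping rule.

Our upper bounds adapt the moving comparison point of Zamani and Glineur [10], used for SGD in [9, 11], and the Moreau envelope potential of Davis and Drusvyatskiy [12]. The new step is to randomize the comparison point so that it agrees with the iterate on every stopped block. The lower bounds borrow the picture of a ratchet and pawl from [13].

## 3 SVRG with Separately Stopped Kernels

### 3.1 Problem Formulation and Algorithm

Let $w=(w^1,\dots,w^F)$ range over a product of Hilbert spaces. For fixed coefficients $d^k$, the objective of [1] is

$$g(w)=\frac12\sum_{k=1}^F\frac{\lambda_0}{d^k}\|w^k\|^2+\frac1n\sum_{i=1}^n\ell_i(w)=\frac1n\sum_{i=1}^n g_i(w).$$

We assume that each $g_i$ is convex and $L$-smooth, and that $g$ is $\lambda$-strongly convex with minimum $g_*$. Put $\kappa=L/\lambda\ge2$, $\eta=hL\le1$ and $\Lambda=1+\log m$.

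**Algorithm 1** (one epoch, from $w_j$ to $w_{j+1}$)

1. Set $\omega_0=w_j$ and compute $\nabla g(\omega_0)$.
2. Draw independent stopping times $T^1,\dots,T^F\in\{1,\dots,m\}$. Let $P_t$ project onto the *live* blocks, those with $T^k>t$.
3. For $t=0,\dots,m-1$, draw $i$ uniformly and set
$$v_t=\nabla g_i(\omega_t)-\nabla g_i(\omega_0)+\nabla g(\omega_0),\qquad \omega_{t+1}=\omega_t-hP_tv_t.$$
4. Return $w_{j+1}=\omega_m$.

An epoch is charged $n+m$ gradients. By *SGD* we mean the same loop with any conditionally unbiased $v_t$ whose fresh randomness is independent of the stopping times.

The stopping times are *regular* if they have a common law, $\Pr(T^k=t)$ is nondecreasing in $t$, and $\Pr(T^k=1)\ge b/m$ for a fixed $b>0$. The uniform law is regular. So is the law $\Pr(T^k=t)\propto(1-\lambda h)^{m-t}$ of [1] with equal coefficients, because the parameters there have $\lambda hm=O(1)$. The positive constants $c$ and $C$ depend only on $b$ and may change from line to line.

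### 3.2 Convergence Analysis

This subsection allows arbitrary laws, including the unequal budgets of [1]. Let $\rho_t=\max_k\Pr(T^k=t+1\mid T^k>t)$, omitting blocks that have surely stopped. Call $\beta_0,\dots,\beta_{m-1}\in(0,1]$ *admissible* if $\beta_{m-1}=1$ and

$$\frac1{\beta_{t+1}}\ge\frac1{\beta_t}-1,\qquad \beta_t\ge\min\{1,\ 2\max(\rho_t,\sqrt{\eta\rho_t})\}.\tag{1}$$

Put $N=\sum_t\beta_t$. We use two choices.

**(A)** Regular times have $\rho_t\le1/(m-t)$. Take $\beta_t=\min\{1,\,2/(m-t)+2\sqrt{\eta/(m-t)}\}$. Then $N\le2\Lambda+4\sqrt{\eta m}$.

**(B)** Condition on the stopping times. Take $\beta_t=1/(t^+-t)$, where $t^+$ is the smallest of $T^1,\dots,T^F,m$ that exceeds $t$. Then $N\le2F\Lambda$ and $\beta_0=1/\min_kT^k$.

Let $\mathbb E_t$ condition on the first $t$ steps and on $P_0,\dots,P_t$. Put $\sigma_t^2=\mathbb E_t\|v_t-\nabla g(\omega_t)\|^2$. Call $z$ *feasible at time $t$* if it is determined by this information and agrees with $\omega_t$ on the stopped blocks. Define

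$$\Psi_t(z)=g(z)+\frac{\beta_t}{2h}\|\omega_t-z\|^2,\qquad \Psi_m(\omega_m)=g(\omega_m).$$

**Lemma 1:** Let $g$ be convex and $L$-smooth, $\eta\le1/2$, and $\beta$ admissible. For every $z$ feasible at time $t$, there is a $z'$ feasible at time $t+1$ such that $\mathbb E_t(z'-z)=\beta_t\mathbb E_t(\omega_{t+1}-z)$ and

$$\mathbb E_t\Psi_{t+1}(z')\le\Psi_t(z)-\frac{\beta_t^2}{32h}\Big(\|\omega_t-z\|^2+\mathbb E_t\|\omega_{t+1}-z\|^2\Big)+\beta_th\sigma_t^2.\tag{2}$$

If $\beta_t=1$, then $z'=\omega_{t+1}$.

*Proof.* Write $\beta=\beta_t$, $e=\omega_{t+1}-z$ and $s=\omega_{t+1}-\omega_t$. Smoothness and convexity give $g(\omega_{t+1})-g(z)\le\langle\nabla g(\omega_t),e\rangle+\frac L2\|s\|^2$. Since $e$ is supported on the live blocks,

$$2h\langle v_t,e\rangle=\|\omega_t-z\|^2-\|e\|^2-\|s\|^2.$$

Also $\mathbb E_t\langle\nabla g(\omega_t)-v_t,e\rangle\le h\sigma_t^2$. Hence

$$\mathbb E_t\,g(\omega_{t+1})-g(z)\le\frac1{2h}\Big(\|\omega_t-z\|^2-\mathbb E_t\|e\|^2-\tfrac12\mathbb E_t\|s\|^2\Big)+h\sigma_t^2.\tag{3}$$

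Suppose $\beta<1$. Let $\rho^k\le\rho_t$ be the conditional probability that the live block $k$ stops at time $t+1$. Set $z'^k=z^k+\theta^ke^k$, where $\theta^k=1$ if the block stops and $\theta^k=(\beta-\rho^k)/(1-\rho^k)$ otherwise. Then $z'$ is feasible and $\theta^k$ is conditionally independent of $e$. Moreover,

$$\mathbb E_t\theta^k=\beta,\qquad \operatorname{Var}_t\theta^k\le\rho_t,\qquad \mathbb E_t(1-\theta^k)^2=\frac{(1-\beta)^2}{1-\rho^k}.$$

By (1), we have $\eta\rho_t\le\beta^2/4$ and

$$\beta_{t+1}\frac{(1-\beta)^2}{1-\rho^k}\le\beta\,\frac{1-\beta}{1-\beta/2}\le\beta(1-\beta/2).$$

Smoothness at $z+\beta e$, followed by convexity, now gives

$$\mathbb E_t\Psi_{t+1}(z')\le g(z)+\beta\big(\mathbb E_t\,g(\omega_{t+1})-g(z)\big)+\frac{\beta(1-\beta/4)}{2h}\mathbb E_t\|e\|^2.$$

This also holds for $\beta=1$ with $z'=\omega_{t+1}$. Insert (3), and use $\beta\ge\beta^2$ and $\|\omega_t-z\|^2\le2\|e\|^2+2\|s\|^2$. □

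**Proposition 1:** Under the assumptions of Lemma 1, SGD with $\mathbb E\sigma_t^2\le\sigma^2$ satisfies

$$\mathbb E\,g(\omega_m)\le\inf_z\Big\{g(z)+\frac{\beta_0}{2h}\|\omega_0-z\|^2\Big\}+Nh\sigma^2.$$

*Proof.* Every deterministic $z$ is feasible at time $0$. Iterate (2). □

For SVRG, the usual variance bound in terms of the objective gap is too weak, because an epoch may remove only a small part of that gap. We instead bound the variance by the decrease actually achieved.

**Theorem 1:** If $\beta$ is admissible and $\eta N\Lambda^2\le1/15000$, then an epoch of Algorithm 1 satisfies

$$\mathbb E\,g(\omega_m)-g_*\le\Big(1-\frac1{2(1+\kappa\beta_0/\eta)}\Big)\big(g(\omega_0)-g_*\big).$$

In particular, for regular times the method converges linearly whenever $\eta\le c\,\Lambda^{-3}\max\{1/F,m^{-1/3}\}$.

*Proof.* Let $B(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. Define a pseudometric by

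$$\operatorname{dist}(x,y)^2=\frac1n\sum_i\|\nabla g_i(x)-\nabla g_i(y)\|^2\le2L\,B(x,y).$$

The inequality is the standard one for smooth convex functions [14, Theorem 2.1.5], averaged over $i$. Put

$$V=\max_t\mathbb E\operatorname{dist}(\omega_t,\omega_0)^2,\quad \nu=2NhV,\quad \delta=g(\omega_0)-\mathbb E\,g(\omega_m),\quad \Pi=\delta+3\nu.$$

These are finite, and $\mathbb E\sigma_t^2\le V$. We show that $V=O(\Lambda^2L\Pi)$.

*Step 1: gradients.* Let $p_t$ minimize $\Psi_t$ over the feasible points, and put $M_t=\mathbb E\Psi_t(p_t)\le\mathbb E\,g(\omega_t)$. Optimality gives

$$\gamma_t:=P_t\nabla g(p_t)=\frac{\beta_t}h(\omega_t-p_t).$$

By (2), $M_{t+1}\le M_t-\frac h{32}\mathbb E\|\gamma_t\|^2+\beta_thV$. Since $M_m=\mathbb E\,g(\omega_m)$, summation gives

$$M_t\ge\mathbb E\,g(\omega_m)-\nu,\qquad \sum_{t<m}\mathbb E\|\gamma_t\|^2\le32\Pi/h.\tag{4}$$

*Step 2: displacements.* Fix $r<t$. Put $\beta'_s=\max\{\beta_s,1/(t-s)\}$ for $s<t$, and $\beta'_s=\beta_s$ otherwise. This sequence is admissible. Its sum is at most $2N$, because (1) implies $\beta_s\ge1/(m-s)$.

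Iterate Lemma 1 with $\beta'$, starting from $z_r=\omega_r$. Since $\beta'_{t-1}=1$, we end at $z_t=\omega_t$, and

$$\mathbb E\,g(\omega_t)+\frac1{32h}\sum_{s=r}^{t-1}\beta_s'^2\,\mathbb E\|\omega_{s+1}-z_s\|^2\le\mathbb E\,g(\omega_r)+\nu.\tag{5}$$

The case $r=0$ gives $\mathbb E\,g(\omega_t)\le g(\omega_0)+\nu$. Together with (4), this places all the numbers $M_t$ and $\mathbb E\,g(\omega_t)$ in one interval of length $\delta+2\nu$. The sum in (5) is therefore at most $32h\Pi$. Lemma 1 also gives $\mathbb E_r(\omega_t-\omega_r)=\sum_s\beta'_s\mathbb E_r(\omega_{s+1}-z_s)$. By Cauchy–Schwarz,

$$\mathbb E\|\mathbb E_r(\omega_t-\omega_r)\|^2\le32h(t-r)\Pi.\tag{6}$$

*Step 3: chaining.* Given $1\le s\le m$, use (4) to choose $r<s$ with $\mathbb E\|\gamma_r\|^2\le32\Pi/(hs)$. For $r\le t\le\min\{2s,m\}$, the vector $\omega_t-p_r$ lies in the range of $P_r$. Thus

$$B(\omega_t,p_r)\le g(\omega_t)-\Psi_r(p_r)-\langle\gamma_r,\omega_t-\omega_r\rangle.$$

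By (6) and Cauchy–Schwarz, $\mathbb EB(\omega_t,p_r)\le(1+32\sqrt2)\Pi\le47\Pi$.

Any two iterates in this time range are therefore at root mean square distance at most $2\sqrt{94L\Pi}$. For $s=1$ the range begins at $0$. Taking $s=1,2,4,\dots$ connects $\omega_0$ to any $\omega_t$ in at most $2\Lambda$ links. Hence $V\le1504\Lambda^2L\Pi$.

*Step 4: conclusion.* We obtain $\nu\le3008\,\eta N\Lambda^2\Pi\le(\delta+3\nu)/4$, so $\nu\le\delta$. Proposition 1 gives $\delta\ge g(\omega_0)-M_0-\nu$. Therefore $\delta\ge(g(\omega_0)-M_0)/2$.

Let $w_*$ minimize $g$, and evaluate $\Psi_0$ at $\omega_0+\theta(w_*-\omega_0)$ with $\theta=1/(1+\kappa\beta_0/\eta)$. Strong convexity gives $g(\omega_0)-M_0\ge\theta(g(\omega_0)-g_*)$, which proves the contraction. The last claim follows from (A) and (B). □

### 3.3 Divergence Analysis

In this subsection the stopping times are regular. We rescale so that $L=8$ and $h=\eta/8$.

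A *ratchet* consists of a scalar *runner* $u$ and $K$ scalar *pawls* $x^1,\dots,x^K$. They lie in $K+1$ different blocks, with squared norm $u^2+\frac1K\sum_k(x^k)^2$. Choose parameters $H>0$, $0<\pi\le h/(128K)$ and $0\le\alpha\le\pi/(8(H+2))$. Put $f=\pi/4$, and define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\max\{s,-f\}$. The function

$$\Phi(u,x)=\psi(-u)+\frac1K\sum_k\psi(x^k-u)+\frac12(u-H)_+^2+\frac\alpha2\|(u,x)\|^2$$

is convex and $5$-smooth, with minimum $\Phi(0)=0$. A live pawl follows the runner upward. A stopped pawl resists the runner's return.

Let $\xi_t$ be independent Bernoulli$(\pi)$ variables, called *kicks*. Let $\zeta_t\in[0,2]$ be determined by the past. Starting from zero, the live variables follow

$$\begin{aligned}u_{t+1}&=u_t+h\Big[\psi'(-u_t)+\tfrac1K\textstyle\sum_k\psi'(x_t^k-u_t)-(u_t-H)_+-\alpha u_t+\pi-\xi_t\zeta_t\Big],\\ x^k_{t+1}&=x^k_t-h\psi'(x_t^k-u_t)-h\alpha x_t^k.\end{aligned}\tag{7}$$

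For a given value of $\xi_t\zeta_t$, these updates are nondecreasing in every variable. They therefore preserve the upper bound $H+2$ on all variables. This remains true if $\pi-\xi_t\zeta_t$ is replaced by any number at most $2$.

Let $T$ be the runner's stopping time. Put $\tau=\lceil24/\pi\rceil$ and $C_1=160e^{25}/b$. Call the pawl times *spread* if at least $bK/20$ of them lie in $[\tau,m/2]$ at mutual distances at least $\tau$.

**Lemma 2:** Let $m\ge4K\tau$.

(i) The pawl times are spread with probability at least $1-400/(b^2K)$.

(ii) Fix spread pawl times and $T\ge m/2$. If $H\le hK/C_1$, then $u_T\ge H-2h$ with probability at least $2/3$.

*Proof.* (i) Put $l=\lfloor m/(4K)\rfloor\ge\tau$, and consider the cells $((2i-1)l,2il]$ for $1\le i\le K$. Each contains a pawl time with probability at least $1-e^{-b/8}\ge b/10$. The number of occupied cells has variance at most $K$, by the Efron–Stein inequality. Apply Chebyshev's inequality.

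(ii) Let $x_t$ be the common position of the live pawls, continued by (7) if none remains. Put

$$a=h\pi/8,\qquad Y=H-f,\qquad y_t=\min\{u_t-f,Y\},\qquad z_t=\min\{x_t,y_t\}.$$

Let $W_t$ be the maximum of $z_s$ over $s=0$ and over the pawl times $s\le t$. Then $-f\le W_t\le Y$. Either $W_t\le0$, or some stopped pawl lies at height at least $W_t$.

We have $\psi'(s)=-f+(s+f)_+$, and by monotonicity we may replace $u_t$ by $y_t+f$ in (7). For $t<T$, this gives

$$x_{t+1}\ge z_t+a,\qquad y_{t+1}\ge\min\Big\{Y,\ y_t+a-2h\xi_t+\frac hK(W_t-y_t)_+\Big\}.\tag{8}$$

Define the deficits $D_t=(W_t-y_t)_+$ and $E_t=(W_t-z_t)_+$, so that $D_t\le E_t$. Both vanish at time $0$ and whenever $W$ increases. Thus (8) implies

$$D_{t+1}\le\big((1-h/K)D_t+2h\xi_t-a\big)_+,\qquad E_{t+1}\le\max\{D_{t+1},(E_t-a)_+\}.$$

Each $D_t$ is stochastically dominated by $\bar D=2h\sum_{i\ge0}(1-h/K)^i\xi'_i$, where the $\xi'_i$ are independent Bernoulli$(\pi)$ variables. Its mean is $2\pi K\le h/64$.

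Unrolling the recursion shows that $E_t>2h$ requires some $s<t$ with $\xi_s=1$ and $D_s>a(t-s)$. Since $\xi_s$ is independent of $D_s$,

$$\Pr(E_t>2h)\le\pi\sum_{i\ge1}\Pr(\bar D>ai)\le\frac{\pi\,\mathbb E\bar D}a\le\frac18.$$

Let $t$ be one of the separated pawl times. Suppose that $W_{t-\tau}\le Y-h$, that $E_{t-\tau}\le2h$, and that no kick occurs in $[t-\tau,t)$. Then (8) and $a\tau\ge3h$ give $W_t\ge z_t\ge W_{t-\tau}+h$.

The absence of kicks is independent of the first two conditions and has probability $(1-\pi)^\tau\ge e^{-25}$. With $\theta=\Pr(W_T\le Y-h)$, we obtain

$$\mathbb E(W_t-W_{t-\tau})\ge e^{-25}h(\theta-1/8).$$

There are at least $bK/20\ge8e^{25}H/h$ such disjoint intervals, and $W$ increases by at most $H$ in total. Hence $\theta\le1/4$. Finally, $\Pr(D_T>h)\le1/64$. Outside these two events, $u_T\ge W_T-h+f\ge H-2h$. □

This already shows that Proposition 1 is sharp.

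**Proposition 2:** If $\min\{F,\sqrt{\eta m}\}\ge C$, there are an $L$-smooth convex $g$ and i.i.d. additive noise of variance at most $\sigma^2$ such that SGD, started at a minimizer, has

$$\mathbb E\,g(\omega_m)-g_*\ge c\,h\sigma^2\min\{F,\sqrt{\eta m}\}.$$

*Proof.* Take $g=\Phi$, $\alpha=0$ and $\zeta_t=1$. Then (7) is SGD with noise variance at most $\pi$. Choose $K=\lfloor c\min\{F,\sqrt{\eta m}\}\rfloor$, $\pi=h/(128K)$ and $H=hK/C_1$.

For suitable constants, $K+1\le F$, $m\ge4K\tau$, $H\ge4h$ and $400/(b^2K)\le1/2$. Regularity gives $\Pr(T\ge m/2)\ge1/2$. By Lemma 2, $u_T\ge H/2$ with probability at least $1/6$. On this event, $\Phi\ge\psi(-u_T)\ge fH/4\ge c\,\pi hK$. Rescaling gives any $\sigma$. □

To repeat the effect over many epochs, we also need to know that the runner does not climb too early.

**Lemma 3:** Suppose $\zeta_t\ge1$ whenever $u_t\ge3$. Fix the stopping times and some $t_*\le T$ before which at most $j$ pawls stop. With probability at least $2/3$,

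$$\max_{t\le t_*}u_t\le4+2h(j+5)\Lambda.$$

*Proof.* Put $\chi(s)=\exp((s-4)/(2h))$ and $A_t=\chi(u_t)+\frac1K\sum_k\chi(x_t^k)$. Write $\psi'(x_t^k-u_t)=q_k(x_t^k-u_t)$ with $q_k\in[0,1]$, and set $\bar q=\frac hK\sum_kq_k$.

If $u_t\ge3$, then

$$u_{t+1}\le(1-\bar q)u_t+\frac hK\sum_kq_kx_t^k+h(3\pi/4-\xi_t).$$

Here $\mathbb E\exp((3\pi/4-\xi_t)/2)\le1$, because $1-e^{-1/2}\ge3/8$. If $u_t<3$, then $u_{t+1}\le4(1-\bar q)+\frac hK\sum_kq_kx_t^k$. In both cases, convexity of $\chi$ gives

$$\mathbb E_t\chi(u_{t+1})\le1+(1-\bar q)\chi(u_t)+\frac hK\sum_kq_k\chi(x_t^k).$$

A live pawl moves to a convex combination of $x_t^k$, $u_t$ and $0$. Hence

$$\chi(x_{t+1}^k)\le1+(1-hq_k)\chi(x_t^k)+hq_k\chi(u_t).$$

In the sum defining $A_{t+1}$, the exchange terms of the live pawls cancel. Those of the stopped pawls total at most $A_s$, where $s$ is the last pawl time at or before $t$, or $s=0$ if there is none. So $\mathbb E_tA_{t+1}\le A_t+2+A_s$.

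Between consecutive pawl times, $\mathbb EA_t+2$ therefore grows by a factor of at most $m+1$. Since $A_0\le2$, we get $\mathbb EA_t\le4(m+1)^{j+1}$ for $t\le t_*$. Markov's inequality and a union bound leave a failure probability of at most $4(m+1)^{j+2}e^{-(j+5)\Lambda}\le1/3$. □

**Theorem 2:** Suppose that the stopping times are regular and

$$\eta\ge C\Lambda\max\{1/F,\ m^{-1/3},\ n^{-1/2},\ \kappa^{-1/2}\}.$$

There are a problem with equal coefficients and a non-optimal starting point such that, for every $J\ge1$,

$$\mathbb E\,g(w_J)-g_*\ge2^J\big(g(w_0)-g_*\big).$$

*Proof.* We chain ratchets of increasing scale, so that each one supplies the noise for the next.

*Construction.* Let $S=C_2\Lambda$ for a large constant $C_2$. Choose

$$H=3S,\qquad K=\lceil3C_1S/h\rceil,\qquad \pi=\frac1n\Big\lfloor\frac{nh}{128K}\Big\rfloor,\qquad \alpha=\frac\pi{32S}.$$

Since $K=O(\Lambda/h)$, the hypothesis gives $K+2\le F$, $\pi\ge h/(256K)$, $m\ge4K\tau$ and $\alpha\ge8/\kappa=\lambda$.

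Take ratchets $(u_{[r]},x_{[r]})$ for $r\ge0$, with norm $\|w\|^2=\sum_rS^r\|(u_{[r]},x_{[r]})\|^2$. Block 1 holds the even runners and block 2 the odd runners. Block $k+2$ holds the $k$-th pawl of every ratchet. Any other blocks carry only the ridge term and stay at zero.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(s)=\min\{(s-1)_+,1\}$, and set

$$g_i(w)=\sum_{r\ge0}S^r\Phi(u_{[r]},x_{[r]})+\mathbf 1_{\{i\le\pi n\}}\sum_{r\ge1}S^r\varphi\big(u_{[r-1]}/S-u_{[r]}\big).$$

The two sums are $5$-smooth and $3$-smooth, respectively. Each $g_i$ is $\alpha$-strongly convex, and $g_*=g(0)=0$.

In the given norm, the second sum has gradient $-\varphi'_r+\varphi'_{r+1}$ in the coordinate $u_{[r]}$. Here $\varphi'_r=\varphi'(u_{[r-1]}/S-u_{[r]})$ and $\varphi'_0=0$. Its contribution to each coordinate of $v_t$ lies in $[-2,2]$. Thus all variables stay at most $H+2$ if they start so.

Call $w$ *armed for $r$* if $u_{[r-1]}\ge2S$ and all ratchets of index at least $r$ vanish. Such a point has $g(w)\ge\pi S^r/2$. Start with every variable of ratchet $0$ equal to $2S$ and all others zero. This point is armed for $1$, and $g(w_0)\le2\pi S$.

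*One epoch.* Suppose the snapshot is armed for $r$. At the snapshot, $\varphi'_r=1$ and $\varphi'_{r+1}=0$. Hence ratchet $r$ follows (7), with $\xi_t=\mathbf 1_{\{i\le\pi n\}}$ and

$$\zeta_t=1-\varphi'_r+\varphi'_{r+1}\in[0,2],$$

evaluated at $\omega_t$. Since $u_{[r-1]}/S\le4$, we have $\zeta_t\ge1$ whenever $u_{[r]}\ge3$. The later ratchets stay at zero provided that $u_{[r]}\le S$ for as long as $u_{[r+1]}$ is live.

Let $T$ and $T'$ be the stopping times of $u_{[r]}$ and $u_{[r+1]}$, and put $j=\lfloor S/(8h\Lambda)\rfloor$. By exchangeability, at most $j$ pawls stop before $T'$ with probability at least

$$\frac{j+1}{K+1}\ge\frac1{32C_1\Lambda}.$$

For large $C_2$, the failure probability in Lemma 2(i) is at most half of this last quantity. The event $T\ge m/2$ is independent of both events. So with probability at least $1/(128C_1\Lambda)$, the pawl times are spread, $T\ge m/2$, and at most $j$ pawls stop before $T'$.

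Fix such stopping times. Apply Lemma 2(ii), and Lemma 3 with $t_*=\min\{T,T'\}$. Note that $4+2h(j+5)\Lambda\le S$ and $H-2h\ge2S$. With probability at least $1/3$, the runner $u_{[r]}$ stays at most $S$ until time $T'$ and finishes at height at least $2S$. The output is then armed for $r+1$.

*Many epochs.* Each epoch succeeds with conditional probability at least $1/(384C_1\Lambda)$. This is at least $8/S$ for large $C_2$. Therefore

$$\mathbb E\,g(w_J)\ge(8/S)^J\,\pi S^{J+1}/2\ge8^Jg(w_0)/4\ge2^Jg(w_0).\qquad\square$$

The parameters of [1] have constant $\eta$ and $m=\Theta(\kappa)$. For large $\kappa$, Theorem 2 applies to them as soon as $F\ge C\log\kappa$ and $n\ge C\log^2\kappa$.

### 3.4 Complexity

Smaller steps avoid divergence, but the blocks that stop early then limit the progress of an epoch.

**Proposition 3:** For regular times, put $\Gamma=\sqrt{\eta m}+\eta m/F$. There is a quadratic problem with equal coefficients on which

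$$\mathbb E\,g(w_J)-g_*\ge e^{-CJ\Gamma/\kappa}\big(g(w_0)-g_*\big)\qquad\text{for all }J.$$

*Proof.* Take scalar blocks with mean $\bar w$, and put $L'=L-\lambda\ge L/2$. Let every $g_i$ equal $\frac\lambda2\|w\|^2+\frac{L'}2\|w-\bar w\mathbf 1\|^2$, and start at $w_0=\mathbf 1$.

A live coordinate is updated to $(1-\eta)w^k+hL'\bar w$. Each step therefore multiplies the smallest coordinate by at least $1-h\lambda$.

Suppose that $k$ coordinates have stopped and that all coordinates are at least $M$. Put $\phi=k/F$. The lower bound $M/(1+\lambda/(L'\phi))$ is then preserved until the end of the epoch, because it is the fixed point of

$$s\mapsto(1-\eta)s+hL'\big(\phi M+(1-\phi)s\big).$$

Let $T_{(k)}$ be the $k$-th smallest stopping time. In one epoch, the logarithm of the smallest coordinate drops by at most $\frac2\kappa(\eta T_{(k)}+F/k)$.

Regularity gives $\Pr(T^1\le t)\ge bt/m$ for integers $t\le m$. Comparison with uniform order statistics yields $\mathbb ET_{(k)}\le1+mk/(bF)$. If $\eta m\ge1$, the choice $k=\lceil F/\sqrt{\eta m}\rceil$ makes the expected drop at most $C\Gamma/\kappa$. If $\eta m<1$, the drop is at most $2\eta m/\kappa\le2\Gamma/\kappa$.

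Conclude by Jensen's inequality, using $g(w)\ge g(w_0)(\min_kw^k)^2$ for positive $w$. □

**Theorem 3:** Let the stopping times be regular and $G=\min\{F,n^{1/3}\}$. Count the gradients needed to reach $\mathbb E\,g(w_J)-g_*\le\varepsilon(g(w_0)-g_*)$, where $\varepsilon\le1/2$.

(i) With $m=n$ and $\eta=c/(G\Lambda^3)$, the count on every problem is at most
$$C\,(n+G^2\kappa\Lambda^3)\log(1/\varepsilon).$$

(ii) If $\kappa\ge G^2$, then for every $m$ and every $\eta\le1$, the count on some problem is at least
$$c\,G^2\kappa\log(1/\varepsilon)/\log\kappa.$$

*Proof.* (i) If $G=n^{1/3}$, choice (A) gives $\beta_0/\eta\le C\Lambda^3G^2/n$. If $G=F$, use choice (B). Regularity implies $\min_kT^k\ge m/(2F)$ with probability at least $1/2$, and the same bound on $\beta_0/\eta$ then holds. By Theorem 1, $C(1+\kappa\Lambda^3G^2/n)\log(1/\varepsilon)$ epochs suffice. Each costs $2n$.

(ii) First let $m\le\kappa^4$, so that $\Lambda\le C\log\kappa$. If Theorem 2 applies, the accuracy is never reached. Otherwise $\eta\le C\Lambda\max\{1/G,m^{-1/3}\}$.

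Since $Gm^{2/3}\le n+m$, this gives $\eta m\le C\Lambda(n+m)/G$. Since $G^3\le n$ and $G\le F$, it follows that $\Gamma\le C\Lambda(n+m)/G^2$. By Proposition 3, the count is at least

$$c\,(n+m)\frac\kappa\Gamma\log\frac1\varepsilon\ \ge\ \frac{c\,G^2\kappa}\Lambda\log\frac1\varepsilon.$$

Now let $m>\kappa^4$. Take $g_i=\frac\lambda2\|w\|^2$ and a starting point supported on one block. With probability at least $b/m$, this block stops after one step and retains at least a quarter of the gap. So at least $\log(1/\varepsilon)/\log(4m/b)$ epochs are needed. They cost at least $c\sqrt m\log(1/\varepsilon)\ge c\,G^2\kappa\log(1/\varepsilon)$. □
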